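\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amssymb,amsmath,amsthm}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\TT}{\mathbb T}
\newcommand{\bA}{\boldsymbol A}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\tD}{\widetilde D}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{The mutual information of a multiple antenna channel with an arbitrary
Doppler spectrum: a stopped characteristic flow approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
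\maketitle

\begin{abstract}
Consider a stationary Gaussian channel with $T$ transmit antennas, $N$ receive
antennas and finitely many taps. Its mean is a matrix filter. Its random part has
independent taps and is i.i.d.\ across antenna pairs. The input is white Gaussian
and the receiver knows the channel. Hachem, Moustakas and Pastur gave a deterministic
approximation of the mutual information, with error $o(T)$ for proportional arrays
when the power, the coherence time and the mean stay bounded. We prove that the error
is at most $C\min\{\rho(1+\rho)^{10}/n,\ n^{6/7}\log(1+\rho)\}$, where $n=\max(N,T)$,
$\rho/n$ is the power of the random part between two antennas, and $C$ is an absolute
constant. The Doppler spectra, the number of taps and the mean are unrestricted. For
proportional arrays, the relative error therefore vanishes uniformly in the signal to
noise ratio. For square arrays, the orders $1/n$ at fixed $\rho$ and $\log\rho$ at
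fixed $n$ are both attained, the second by channels whose Doppler spectrum depends on
the delay.
\end{abstract}

\section{Introduction and problem statement}

Since the work of Telatar~\cite{tel}, random matrix theory has supplied simple
approximations of the mutual information of Multiple Input Multiple Output (MIMO)
channels. To use one of them on a given link, one needs to know which parameters of
the link affect its accuracy. We study this question for channels that are selective
in both time and frequency.

With $T$ transmit and $N$ receive antennas, the output at time $k$ is
\[
Y(k)=\sum_{|\ell|\le L}H(k,k-\ell)S(k-\ell)+V(k),
\qquad H(k,k-\ell)=A(\ell)+X_\ell(k).
\]
The input $S$ and the noise $V$ are standard white complex Gaussian processes,
independent of each other and of $H$. The $N\times T$ matrices $A(\ell)$ are
deterministic, and the $X_\ell$ are centered stationary Gaussian processes. Let $H^M$
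consist of the block rows $|k|\le M$ of the band matrix $H$. When the receiver knows
the channel, the mutual information rate is
\begin{equation}\label{defI}
I=\lim_{M\to\infty}\frac1{2M+1}\EE\log\det(1+H^MH^{M*}).
\end{equation}

Hachem, Moustakas and Pastur~\cite[Th.~2.4]{hmp} constructed a number $\cI$ from a
pair of fixed point equations and proved that $I-N\cI=o(T)$. They keep $N/T$ and the
power of the random part bounded above and below, and they keep
$\sum_\ell\|A(\ell)\|$ bounded. They also require the taps to share one time
correlation function $\gamma$, with $\sum_k|\gamma(k)|$ bounded. This last condition
limits the coherence time and excludes the Jakes spectrum. Its removal is described
in~\cite{hmp} as likely to need different methods.

Put $n=\max(N,T)$, and let $\rho/n$ be the power of the random part between two
antennas. We show that, without any of these conditions,
\[
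|I-N\cI|\le C\min\Bigl\{\frac{\rho(1+\rho)^{10}}{n},\ n^{6/7}\log(1+\rho)\Bigr\}.
\]
The first term replaces $o(T)$ by the optimal order $1/T$. For proportional arrays,
the second makes the error per antenna vanish whenever $\log(1+\rho)=o(n^{1/7})$, and
makes the relative error vanish at every Signal to Noise Ratio (SNR).

For flat Ricean fading, the approximation goes back to~\cite{hln}, and an error
$O(1/T)$ at fixed SNR is proved in~\cite{dum}. Another representation of $I$ for
ergodic channels is given in~\cite{hhs}. Bandeira, Boedihardjo and van
Handel~\cite[Th.~2.8]{bbh} compare the mean resolvent of any Gaussian matrix with that
of a free model. For our channel at fixed SNR, their bound is of order $\boldsymbol g/T$
per antenna, where $\boldsymbol g$ is the supremum of the Doppler densities. It needs
no condition on $A$, but it deteriorates as the coherence time grows. The recent
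results of~\cite{zhu} concern centered channels whose covariance is bounded above and
below. Determinants without regularization, which correspond to infinite SNR, are
treated in~\cite{han} for band matrices with independent entries and a scalar shift.

Our channel is a sum of time--frequency shifts tensored with independent Gaussian
matrices. Expansions in powers of $1/n$ for such tensor models are due to
Parraud~\cite[Th.~1.4]{par} and to Chen, Garza-Vargas and van Handel~\cite{cgv}. There
the number of Gaussian matrices is fixed, and no deterministic matrix acts on the same
tensor factor. Such matrices are allowed in the moment bound~\cite[Th.~1.3]{par},
provided that they are repeated along the diagonal, and the small parameter is then the
inverse of the number of repetitions. We need arbitrarily many Gaussian matrices and a
mean without any repetition.

The obstacle is that the variance of a partial trace of the resolvent is governed by
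the \emph{partial transpose} of the resolvent, whose norm can be $n$ times larger. A
related difficulty is discussed in~\cite[\S1.3]{par}. We let the random part grow as a
Brownian motion and move the spectral parameter so that the resolvent is a martingale,
following the random characteristics of von Soosten and Warzel~\cite{sw}. Along this
flow, the fourth Schatten norm of the partial transpose obeys a closed linear
inequality. The flow is stopped one subspace at a time, by an adaptation of
Cuculescu's projections~\cite{cuc}.

Section~\ref{results} contains the assumptions and the statements.
Section~\ref{periodic} reduces the problem to finite matrices, and
Section~\ref{comparison} proves the central estimate. The upper and lower bounds are
derived in Sections~\ref{upper} and~\ref{lower}.

\section{Assumptions and the results}\label{results}

Let $\TT=\mathbb R/\mathbb Z$. The integers $N,T\ge1$ and $L\ge0$ and the matrices
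$A(\ell)$, $|\ell|\le L$, are arbitrary. We make two assumptions.
\begin{enumerate}
\item The scalar processes $k\mapsto[X_\ell(k)]_{p,q}$, indexed by $(\ell,p,q)$, are
independent, centered, Gaussian and circularly symmetric.
\item There are finite positive measures $\Gamma_\ell$ on $\TT$ such that
\[
\EE\,[X_\ell(k)]_{p,q}\overline{[X_\ell(k')]_{p,q}}
=\frac1T\int e^{-2\imath\pi(k-k')\nu}\,\Gamma_\ell(d\nu).
\]
\end{enumerate}
In~\cite{hmp}, all the $\Gamma_\ell$ are multiples of one continuous density. Here
they may be unrelated, and may be singular. If they have atoms, the fading is not
ergodic, and~\eqref{defI} is an average rate. We write
\[
\Gamma=\sum_\ell\Gamma_\ell,\quad \sigma^2=\Gamma(\TT),\quad n=\max(N,T),\quad
\rho=\frac{n\sigma^2}{T},\quad \bA(f)=\sum_\ell e^{2\imath\pi\ell f}A(\ell).
\]
The letter $C$ denotes absolute constants.

\begin{proposition}\label{ids}
The mean eigenvalue distribution of $H^MH^{M*}$ has a weak limit $\mu$. The
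limit~\eqref{defI} exists and equals $N\int\log(1+\lambda)\,\mu(d\lambda)$.
\end{proposition}

For functions $D,\tD:\TT\to[1,1+\rho]$, set
\[
\varphi=\frac1T\tr\Bigl(D+\frac{\bA\bA^*}{\tD}\Bigr)^{-1},\qquad
\tilde\varphi=\frac1T\tr\Bigl(\tD+\frac{\bA^*\bA}{D}\Bigr)^{-1}.
\]

\begin{proposition}\label{fixed}
Exactly one pair of Borel functions $D,\tD:\TT\to[1,1+\rho]$ satisfies
\begin{equation}\label{system}
D(f)=1+\int\tilde\varphi(f-\nu)\,\Gamma(d\nu),\qquad
\tD(f)=1+\int\varphi(f+\nu)\,\Gamma(d\nu)
\end{equation}
for all $f$. These functions are continuous.
\end{proposition}

With this solution, define
\begin{equation}\label{equiv}
N\cI=\int_\TT\Bigl[\log\det\Bigl(D+\frac{\bA\bA^*}{\tD}\Bigr)
+T\log\tD-T\varphi\,(D-1)\Bigr]df .
\end{equation}
For the channels of~\cite{hmp}, \eqref{system} is their system at $z=-1$, and $\cI$ is
their approximation. Our main result is the following.

\begin{theorem}\label{main}
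Under Assumptions 1 and 2,
\[
|I-N\cI|\le C\min\Bigl\{\frac{\rho(1+\rho)^{10}}{n},\ n^{6/7}\log(1+\rho)\Bigr\}.
\]
\end{theorem}

\begin{corollary}\label{coro}
Under Assumptions 1 and 2, the following hold.
\begin{itemize}
\item[i)] If $\rho>0$ and $n_0=\min(N,T)$, then
$|I/(N\cI)-1|\le C(n/n_0)^2\,n^{-1/7}$.
\item[ii)] There is a unique probability measure $\boldsymbol\pi$ on $[0,\infty)$
such that, for each $x>0$, $\int\log(1+x\lambda)\,\boldsymbol\pi(d\lambda)$ is the
number $\cI$ of the channel $\sqrt x H$. Along any sequence of channels with
$n\to\infty$ and $\rho$ bounded,
$\int(\lambda-z)^{-1}(\mu-\boldsymbol\pi)(d\lambda)\to0$ for $z\notin[0,\infty)$.
\end{itemize}
\end{corollary}

Item ii) extends the convergence of Stieltjes transforms in~\cite[Th.~2.3]{hmp}. The
next theorem shows that the factors $1/n$ and $\log(1+\rho)$ in Theorem~\ref{main}
cannot be improved.

\begin{theorem}\label{sharp}
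Let $N=T=n$ and $A=0$.
\begin{itemize}
\item[i)] If $L=0$ and $\rho>0$ is fixed, then $\liminf_n n(I-N\cI)>0$.
\item[ii)] For every $n$ and every $\rho>0$, there are $L$ and $(\Gamma_\ell)$ with
$\sigma^2=\rho$ such that
\[
N\cI-I\ge\tfrac12\log(1+\rho)-n-1 .
\]
\end{itemize}
\end{theorem}

We do not claim that the exponents $10$ and $6/7$ are optimal. Item i) reflects the
familiar $1/n$ correction for Wishart matrices, and we include a short proof. The
channels in ii) depend on $\rho$, and their Doppler shifts vary with the delay, so
they lie outside the model of~\cite{hmp}.

For later use, suppose that $N=T=n$ and $A=0$, and let $\alpha\ge0$ solve
$\alpha(1+\alpha)=\rho$. Then $D=\tD=1+\alpha$ solves~\eqref{system}, so that
\begin{equation}\label{mp}
N\cI=n\Bigl(2\log(1+\alpha)-\frac{\alpha}{1+\alpha}\Bigr)
\ge\max\Bigl\{\frac n2\log(1+\rho),\ n\log(1+\rho)-n\Bigr\}.
\end{equation}

\section{Periodic channels. Proofs of Propositions~\ref{ids} and~\ref{fixed}}
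\label{periodic}

Let $\TT_d=\{0,1/d,\ldots,(d-1)/d\}$, and let $\Gamma_\ell^d$ be the image of
$\Gamma_\ell$ under $\nu\mapsto\lfloor d\nu\rfloor/d$. The channel with these measures
is realized by
\[
X_\ell(k)=\sum_{\nu\in\TT_d}\bigl(\Gamma^d_\ell(\{\nu\})/T\bigr)^{1/2}
e^{-2\imath\pi k\nu}\,W_{\ell,\nu},
\]
where the $W_{\ell,\nu}$ are independent $N\times T$ matrices with i.i.d.\
$\mathcal{CN}(0,1)$ entries. It acts on signals of period $d$. In the basis
$e_f(k)=d^{-1/2}e^{-2\imath\pi kf}$, $f\in\TT_d$, its matrix is
\begin{equation}\label{Hd}
H_d=\bigoplus_{f\in\TT_d}\bA(f)+\sum_{\ell,\nu}a_{\ell,\nu}\otimes W_{\ell,\nu},
\end{equation}
where $a_{\ell,\nu}=(\Gamma^d_\ell(\{\nu\})/T)^{1/2}u_{\ell,\nu}$ and
$u_{\ell,\nu}e_f=e^{2\imath\pi\ell f}e_{f+\nu}$. Put $I_d=\EE\log\det(1+H_dH_d^*)$.

\subsection*{Proof of Proposition~\ref{ids}}
The number $c_p=N^{-1}\EE\tr(HH^*)^p(0,0)$ involves at most $((2L+1)n)^{2p}$ products
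of $2p$ Gaussian entries. H\"older's inequality gives $c_p\le c^pp!$, with $c$
depending on the channel, so Carleman's condition holds. Since $H$ is banded and
stationary, the $p$th moment of the mean eigenvalue distribution of $H^MH^{M*}$ tends
to $c_p$. These distributions thus converge weakly to a measure $\mu$. Their first
moments are bounded, so the integrals of $\log(1+\lambda)$ converge too. \qed

For $d>4pL$, the number $(dN)^{-1}\EE\tr(H_dH_d^*)^p$ is the moment $c_p$ associated
with $(\Gamma^d_\ell)$. By Wick's formula, $c_p$ is a polynomial in finitely many
Fourier coefficients of the Doppler measures. The same argument therefore gives
\begin{equation}\label{limI}
I_d/d\longrightarrow I .
\end{equation}

\subsection*{Proof of Proposition~\ref{fixed}}
Give the set of pairs $(D,\tD)$ the complete metric
$\max(\|\log(D/D')\|_\infty,\|\log(\tD/\tD')\|_\infty)$. If two pairs are at distance
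$\delta$, then $\varphi/\varphi'$ and $\tilde\varphi/\tilde\varphi'$ lie in
$[e^{-\delta},e^\delta]$, because inversion reverses the order of positive matrices.
The integrals in~\eqref{system} thus change by a factor of at most $e^\delta$, and
they lie in $[0,\rho]$. The slope of $s\mapsto\log(1+e^s)$ is at most $\rho/(1+\rho)$
when $e^s\le\rho$. Hence the right hand side of~\eqref{system} is a contraction with
this ratio. It preserves continuity, and Banach's theorem applies. \qed

By uniform continuity, the solution for $\Gamma$ is moved a distance $o(1)$ by the
contraction associated with $\sum_\ell\Gamma_\ell^d$. The solutions for the periodic
channels therefore converge to it uniformly. Let $\Phi_d$ be the sum over $f\in\TT_d$
of the integrand in~\eqref{equiv}, computed for the periodic channel. Then
\begin{equation}\label{limPhi}
\Phi_d/d\longrightarrow N\cI .
\end{equation}

\section{A comparison estimate for finite matrices}\label{comparison}

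We consider a matrix of the form~\eqref{Hd}, allowing any finite family of $d\times d$
coefficients $a$.

\subsection{Notation and basic inequalities}

Let $\cV=\CC^d\oplus\CC^d$ and $J=1\oplus(-1)$. A matrix on $\cV$ or on
$\cV\otimes\CC^n$ is \emph{even} if it commutes with $J$ and \emph{odd} if it
anticommutes with $J$. A matrix $y$ on $\cV$ acts on $\cV\otimes\CC^n$ as $y\otimes1$.
Its Schatten norms $\|y\|_p$ and the product $\langle y,y'\rangle=\tr y^*y'$ are always
computed on $\cV$. The partial trace over $\CC^n$ is $\tr_n$. No trace is normalized.

To each coefficient $a$, associate the odd Hermitian matrices
$2^{-1/2}\bigl(\begin{smallmatrix}0&a\\a^*&0\end{smallmatrix}\bigr)$ and
$2^{-1/2}\bigl(\begin{smallmatrix}0&\imath a\\-\imath a^*&0\end{smallmatrix}\bigr)$.
Call the resulting family $(h_j)$, and set
\[
\eta(y)=\sum_jh_jyh_j=\Bigl(\sum_a a\,y_{22}\,a^*\Bigr)\oplus
\Bigl(\sum_a a^*y_{11}a\Bigr),\qquad
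\cB_s=\sum_jh_j\otimes\cW_j(s).
\]
The $\cW_j$ are independent $n\times n$ Hermitian Brownian motions whose entries have
variance $s$. Thus $d\cB\,U\,d\cB=\eta(\tr_nU)\,ds$ for any matrix $U$. The map $\eta$
is self-adjoint and completely positive. It takes even values and vanishes on odd
matrices. Let $\cA$ be the odd Hermitian matrix whose upper right block is
$\bigoplus_f\bA(f)$, each $\bA(f)$ being completed by zeros to size $n\times n$.

Let $\mathcal E=(\CC^d\otimes\CC^N)\oplus(\CC^d\otimes\CC^T)\subset\cV\otimes\CC^n$.
Take an even matrix $\Sigma>0$ on $\cV$ and an odd Hermitian matrix $\cH$ on
$\cV\otimes\CC^n$, and compress $\Sigma+\imath\cH$ to $\mathcal E$. By the Schur
complement formula, the determinant of the compression is positive. Denote its
logarithm by $F(\Sigma,\cH)$. Let $G=G(\Sigma,\cH)$ be the inverse of the compression,
extended by zero. As $JGJ=G^*$, the even part of $G$ is $\Re G=(G+G^*)/2$. We put
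$g(\Sigma,\cH)=\tr_n\Re G$ and note that
\begin{equation}\label{ward}
\Re G=G\Sigma G^*=G^*\Sigma G,\qquad 0\le g(\Sigma,\cH)\le n\Sigma^{-1}.
\end{equation}

If $\Sigma\ge\eps$, then $\|G\|\le1/\eps$. Suppose that $\Sigma,\Sigma'\ge\eps$, and
write $\Delta=\Sigma'-\Sigma$. Differentiation along a segment gives
\begin{align}
|F(\Sigma',\cH')-F(\Sigma,\cH)|&\le\eps^{-1}\bigl(n\|\Delta\|_1+\|\cH'-\cH\|_1\bigr),
\label{lipF}\\
\|g(\Sigma',\cH')-g(\Sigma,\cH)\|_1&\le\eps^{-2}\bigl(n\|\Delta\|_1+\|\cH'-\cH\|_1\bigr),
\label{lipg}\\
|F(\Sigma',\cH)-F(\Sigma,\cH)-\langle g(\Sigma,\cH),\Delta\rangle|
&\le\eps^{-2}n\|\Delta\|_2^2.\label{taylor}
\end{align}

For the periodic channel, $\eta(1)=\rho/n$, and $\eta$ preserves diagonal matrices. Let
$(D,\tD)$ be its solution of~\eqref{system}, restricted to $\TT_d$, and let
$\Sigma=\diag D\oplus\diag\tD$. Then
$m=g(\Sigma,\cA)=T(\diag\varphi\oplus\diag\tilde\varphi)$, and
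\begin{equation}\label{dict}
I_d=\EE F(1,\cA+\cB_1),\qquad \Sigma=1+\eta(m),\qquad
\Phi_d=F(\Sigma,\cA)-\tfrac12\langle m,\eta(m)\rangle .
\end{equation}

We shall use the following form of Schur's test.

\begin{lemma}\label{schur}
Let $\mathcal P$ be completely positive. If $\mathcal P(u)\le cu$ and
$\mathcal P^*(u)\le cu$ for some $u>0$, then $\|\mathcal P(y)\|_2\le c\|y\|_2$ for all
$y$. The same bound holds when $\mathcal P$ is applied to each block of a block matrix.
\end{lemma}
\begin{proof}
The map $y\mapsto u^{-1/2}\mathcal P^*\mathcal P(u^{1/2}yu^{1/2})u^{-1/2}$ is
completely positive and sends $1$ below $c^2$. Its norm relative to the operator norm
is therefore at most $c^2$. It is similar to $\mathcal P^*\mathcal P$, whose spectral
radius is thus at most $c^2$. For the last claim, sum over the blocks.
\end{proof}

The rest of this section proves the next proposition.

\begin{proposition}\label{core}
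Let $\Sigma>0$ be diagonal and $m=g(\Sigma,\cA)$. Assume that $0<\eps<1$,
$0\le\theta\le1-\eps$, and
\begin{equation}\label{hyp}
\eta(m+\eps n\Sigma^{-1})\le\theta\Sigma .
\end{equation}
Then $\Sigma_*=\Sigma-\eta(m)$ and $\cH_*=\cA+\cB_1$ satisfy
\begin{align}
\bigl|\EE F(\Sigma_*,\cH_*)-F(\Sigma,\cA)+\tfrac12\langle m,\eta(m)\rangle\bigr|
&\le Cd\,\theta\,\eps^{-11}/n,\label{coreF}\\
\bigl\|\Sigma^{1/2}\bigl(\EE g(\Sigma_*,\cH_*)-m\bigr)\Sigma^{1/2}\bigr\|_1
&\le Cd\,(\eps^{-6}+\eps^{-12}/n).\label{coreg}
\end{align}
\end{proposition}

\subsection{The stopped flow}

Multiply $\Sigma$, $\cA$ and the $h_j$ by $\Sigma^{-1/2}$ on both sides. This preserves
the form~\eqref{Hd}, shifts $F$ by a constant, and replaces $g$ by
$\Sigma^{1/2}g\Sigma^{1/2}$. We may therefore assume that $\Sigma=1$. Then $m$ is
diagonal, $0\le m\le n$, and~\eqref{hyp} gives $\eta(1)\le1/(\eps n)$. By duality and by
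Lemma~\ref{schur},
\begin{equation}\label{etanorm}
\|\eta(y)\|_p\le\|y\|_p/(\eps n),\qquad p=1,2 .
\end{equation}
Choose a diagonal matrix $w$ whose entries are integer multiples of $\eps n/2$, with
\[
m+\eps n/2\le w\le m+\eps n .
\]
Then $\eta(w)\le\theta$ and $w\le2n$. The joint eigenspaces of $w$ and $J$ will be
called \emph{cells}. There are at most $8/\eps$ of them.

We construct a decreasing, adapted, piecewise constant family of orthogonal
projections $\chi_s$ on $\cV$, $0\le s\le1$, which commute with the projections on the
cells. Write $\eta_s(y)=\chi_s\eta(\chi_sy\chi_s)\chi_s$. Start from $\chi_0=1$,
$\Sigma_0=1$, $\cH_0=\cA$, and solve
\[
d\cH_s=\chi_s\,d\cB_s\,\chi_s,\qquad d\Sigma_s=-\eta_s(g_s)\,ds,\qquad
g_s=g(\Sigma_s,\cH_s).
\]
Keep $\chi_s$ constant as long as the compression of $w-g_s$ to its range is positive
definite. When this compression becomes singular, choose measurably a unit null vector
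$v$. Its components in the cells lie in the range of the projection. Remove their span
from that range, and repeat the operation if the new compression is still singular.
There are at most $2d$ such \emph{removals}.

Because $\chi_s$ commutes with $w$, we have throughout
\begin{equation}\label{envelope}
\chi_sg_s\chi_s\le w,\qquad \chi_sm\chi_s\le w,\qquad\text{hence}\qquad
0\le\eta_s(g_s)\le\theta,\quad 0\le\eta_s(m)\le\theta .
\end{equation}
In particular, $1\ge\Sigma_s\ge\eps_s:=1-\theta s\ge\eps$. Between removals, $\cH_s$ is
explicit and $\Sigma_s$ solves an ordinary differential equation with locally Lipschitz
coefficients. The process is thus well defined on $[0,1]$.

Let $G_s=G(\Sigma_s,\cH_s)$. In It\^o's formula for $G_s$, the drift
$G_s\eta_s(g_s)G_s$ coming from $\Sigma_s$ cancels the second order term. We obtain
\begin{equation}\label{ito}
dG_s=-\imath G_s\,d\cH_s\,G_s,\qquad
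dF(\Sigma_s,\cH_s)=\imath\tr(G_s\,d\cH_s)-\tfrac12\langle g_s,\eta_s(g_s)\rangle\,ds .
\end{equation}
So $g_s$ is a bounded martingale starting from $m$. Define the martingale
$x_s=\int_0^s\chi_u\,dg_u\,\chi_u$. As the projections decrease,
\begin{equation}\label{xg}
\chi_sx_s\chi_s=\chi_s(g_s-m)\chi_s .
\end{equation}
The following variance bound is established in Appendix~\ref{appendix}.

\begin{lemma}\label{variance}
For $0\le s\le1$, we have $\EE\|x_s\|_2^2\le128\,d\,\theta\,\eps^{-6}$.
\end{lemma}

It implies that few directions are removed. A vector $v$ chosen at time $s$ satisfies
$\chi_uv=v$ for $u<s$ and $\chi_uv=0$ for $u>s$. Consequently
\[
v^*x_1v=v^*(g_s-m)v=v^*(w-m)v\ge\eps n/2 .
\]
The chosen vectors are orthonormal, so there are at most $4\|x_1\|_2^2/(\eps n)^2$ of
them. Each removes at most $8/\eps$ dimensions. Thus $r=\rank(1-\chi_1)$ satisfies
\begin{equation}\label{rank}
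\EE r\le Cd\,\theta\,\eps^{-9}n^{-2}.
\end{equation}

\subsection{Return to the Gaussian matrix; end of the proof}

We pass from $(\Sigma_1,\cH_1)$ to $(\Sigma_*,\cH_*)$ in two steps. The intermediate
point is $(\Sigma',\cH_1)$, where $\Sigma'=1-\int_0^1\eta_s(m)\,ds$. All three
matrices $\Sigma_1,\Sigma',\Sigma_*$ are bounded below by $\eps$.

By~\eqref{xg}, $\Delta=\Sigma'-\Sigma_1=\int_0^1\eta_s(g_s-m)\,ds=\int_0^1\eta_s(x_s)\,ds$.
Lemma~\ref{variance} and~\eqref{etanorm} give
\begin{equation}\label{Delta}
\EE\|\Delta\|_2^2\le Cd\,\theta\,\eps^{-8}n^{-2}.
\end{equation}
The martingale property yields
$\EE\langle g_1,\Delta\rangle=\int_0^1\EE\langle g_s,\eta_s(g_s-m)\rangle\,ds$.
Moreover, since $\eta_s$ is self-adjoint,
\[
\langle g_s,\eta_s(g_s-m)\rangle-\tfrac12\langle g_s,\eta_s(g_s)\rangle
=\tfrac12\langle x_s,\eta_s(x_s)\rangle-\tfrac12\langle m,\eta_s(m)\rangle ,
\]
and $\EE|\langle x_s,\eta_s(x_s)\rangle|\le Cd\theta\eps^{-7}/n$. Combining these facts
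with~\eqref{taylor}, \eqref{ito} and~\eqref{Delta}, we get
\begin{equation}\label{step1}
\bigl|\EE F(\Sigma',\cH_1)-F(1,\cA)+\tfrac12\EE\langle m,1-\Sigma'\rangle\bigr|
\le Cd\,\theta\,\eps^{-10}/n .
\end{equation}

For the second step, note that $\|y-\chi_sy\chi_s\|_1\le2r\|y\|$. We apply this to $m$
and to $\eta(m)$. With~\eqref{etanorm}, it gives
$\|\eta_s(m)-\eta(m)\|_1\le2r/\eps+2r$. Hence
\begin{equation}\label{step2}
\|\Sigma_*-\Sigma'\|_1\le4r/\eps,\qquad
|\langle m,1-\Sigma'\rangle-\langle m,\eta(m)\rangle|\le4nr/\eps .
\end{equation}
The matrix
\[
R=\cH_*-\cH_1=\sum_j\int_0^1(h_j-\chi_sh_j\chi_s)\otimes d\cW_j(s)
\]
satisfies $\chi_1R\chi_1=0$, so its rank is at most $2nr$. We also have
$\sum_j\|h_j-\chi_sh_j\chi_s\|_2^2\le2\tr((1-\chi_s)\eta(1))\le2r/(\eps n)$. It\^o's
isometry then gives $\EE\|R\|_2^2\le2n\,\EE r/\eps$, and the Cauchy--Schwarz inequality
gives $\EE\|R\|_1\le2n\,\EE r/\sqrt\eps$. By~\eqref{rank},
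\begin{equation}\label{step3}
\EE\bigl[n\|\Sigma_*-\Sigma'\|_1+\|R\|_1\bigr]\le Cd\,\theta\,\eps^{-10}/n .
\end{equation}
Now~\eqref{coreF} follows from~\eqref{lipF}, \eqref{rank} and
\eqref{step1}--\eqref{step3}.

Finally, $n\EE\|\Delta\|_1\le n\sqrt{2d}\,\EE\|\Delta\|_2\le Cd\eps^{-4}$
by~\eqref{Delta}. Since $\EE g_1=m$, \eqref{coreg} follows from this bound,
\eqref{lipg} and~\eqref{step3}. \qed

\section{Proofs of Theorem~\ref{main} and Corollary~\ref{coro}}\label{upper}

By~\eqref{limI} and~\eqref{limPhi}, it is enough to bound $|I_d-\Phi_d|/d$ uniformly
in $d$.

\subsection{The bound of order $1/n$}

Take $\Sigma$ as in~\eqref{dict}, so that $1\le\Sigma\le1+\rho$ and $\Sigma_*=1$. Put
$\eps=1/(2+2\rho)$ and $\theta=1-(1-\eps\rho)/(1+\rho)$. Then
\[
\eta(m+\eps n\Sigma^{-1})\le\Sigma-(1-\eps\rho)\le\theta\Sigma,\qquad
\theta\le1-\eps,\qquad\theta\le\frac{2\rho}{1+\rho}.
\]
Inequality~\eqref{coreF} gives
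\begin{equation}\label{first}
|I_d-\Phi_d|\le Cd\,\rho(1+\rho)^{10}/n .
\end{equation}

\subsection{Monotonicity properties}

The $K$th \emph{replica} of a channel has $KN$ and $KT$ antennas, means
$A(\ell)\otimes1_K$, and the same measures $\Gamma_\ell$. Its $\rho$, $D$ and $\tD$ are
unchanged, and $\Phi_d$ is multiplied by $K$. By~\eqref{first}, its mutual information
$I_d^{(K)}$ satisfies
\begin{equation}\label{replica}
I_d^{(K)}/K\xrightarrow[K\to\infty]{}\Phi_d .
\end{equation}
When we add or delete antennas below, the law of the fading between two antennas is
kept fixed. The map $\eta$ is then unchanged.

\begin{lemma}\label{mono}
The periodic channel has the following properties.
\begin{itemize}
\item[i)] Multiplying the random part by $\sqrt t$, with $0<t\le1$, lowers $I_d$ by an
amount in $[0,dn\log(1/t)]$.
\item[ii)] Setting $A=0$, or deleting antennas, does not increase $\Phi_d$.
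\item[iii)] Adding $q\le n$ antennas at each end, the new entries having mean zero,
raises $\Phi_d$ by an amount in $[0,2dq\log(1+2\rho)]$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $P,P'$ be the deterministic and random parts of $H_d$, in either order. By the
Cauchy--Binet formula, $\det(1+(P+zP')(P+zP')^*)$ is a sum of squared moduli of
polynomials in $z$ of degree at most $dn$. Its expected logarithm is subharmonic, and
it is radial by circular symmetry. It is therefore a convex nondecreasing function of
$\log|z|$. Its growth at infinity bounds the slope by $2dn$. This proves i), and shows
that setting $A=0$ does not increase $I_d$.

Appending rows $P_2$ to a matrix $P_1$ raises $\log\det(1+P_1^*P_1)$ by an amount
between $0$ and $\log\det(1+P_2P_2^*)$. The same is true of columns. In iii) we append
$dq$ rows and $dq$ columns, each of mean squared norm at most $2\rho$. By Jensen's
inequality, ii) and iii) hold with $I_d$ in place of $\Phi_d$. Apply these statements
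to the replicas and use~\eqref{replica}.
\end{proof}

\subsection{The logarithmic bound}

For $\rho\le1$, this bound follows from~\eqref{first}. Let $\rho>1$, and set
\[
q=\lceil n^{6/7}\rceil,\qquad\eps=\tfrac12n^{-1/7},\qquad t=1-\eps .
\]
Then $\eps n\le q\le n$, and the right hand sides of~\eqref{coreF} and~\eqref{coreg}
are at most $Cdq$. We shall apply Proposition~\ref{core} to a channel with additional
noise, and then remove this noise by convexity.

Enlarge the channel as in Lemma~\ref{mono}-iii). Let $\Sigma$ and $\Phi_d^+$ be given
by~\eqref{dict} for the enlarged channel. We keep $F$, $g$ and $\cA$ for the original
one, and put $m=g(\Sigma,\cA)$ and $m^+=m+q\Sigma^{-1}$. Then $1\le\Sigma\le1+2\rho$
and
\begin{equation}\label{padded}
\Sigma=1+\eta(m^+),\qquad
\Phi_d^+=F(\Sigma,\cA)+q\tr\log\Sigma-\tfrac12\langle m^+,\eta(m^+)\rangle .
\end{equation}
Consider the diagonal matrix $\kappa=\eta(m^+-tm)=\eta(\eps m+q\Sigma^{-1})$. Since
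$m\le n\Sigma^{-1}$ and $\eta(m)\le\Sigma$,
\begin{equation}\label{kappa}
0\le\kappa\le\Sigma,\qquad\kappa\le\frac{2q\rho}{n},\qquad
\langle m,\kappa\rangle=\langle\eta(m),\eps m+q\Sigma^{-1}\rangle\le4dq .
\end{equation}
It follows that
\begin{equation}\label{energy}
0\le\langle m^+,\eta(m^+)\rangle-t\langle m,\eta(m)\rangle
=\langle m,\kappa\rangle+q\langle\Sigma^{-1},\Sigma-1\rangle\le6dq .
\end{equation}

Define $\psi(u)=\EE F(1+u\kappa,\cA+\sqrt t\,\cB_1)$ for $u\ge0$. We have
$t\eta(m+\eps n\Sigma^{-1})\le t\eta(m^+)\le t\Sigma$. Proposition~\ref{core} thus
applies to the coefficients $\sqrt t\,h_j$, with $\theta=t$ and $\Sigma_*=1+\kappa$.
From~\eqref{coreF}, \eqref{padded} and~\eqref{energy} we get
\[
|\psi(1)-\Phi_d^+|\le Cdq\log(1+\rho).
\]
Next, $\psi'(u)=\EE\langle g(1+u\kappa,\cA+\sqrt t\,\cB_1),\kappa\rangle$. By
\eqref{ward}, \eqref{coreg} and~\eqref{kappa},
\[
0\le\psi'(u)\le4dq\rho,\qquad\psi'(1)\le\langle m,\kappa\rangle+Cdq\le Cdq .
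\]
For odd Hermitian $\cH$, every principal minor of $\imath\cH$ is zero or the squared
modulus of a determinant. Hence $\exp F(1+u\kappa,\cH)$ is a polynomial in $u$ with
nonnegative coefficients, and $\psi$ is convex in $\log u$. So
$\psi'(u)\le\psi'(1)/u$ for $u\le1$. Splitting the integral of $\psi'$ at $1/\rho$
gives
\[
0\le\psi(1)-\psi(0)\le4dq+Cdq\log\rho .
\]
Lastly, Lemma~\ref{mono} gives $|I_d-\psi(0)|\le dn\log(1/t)\le2dq$ and
$|\Phi_d^+-\Phi_d|\le2dq\log(1+2\rho)$. Adding the four estimates yields
$|I_d-\Phi_d|\le Cd\,n^{6/7}\log(1+\rho)$. Theorem~\ref{main} is proved. \qed

\subsection{Proof of Corollary~\ref{coro}}

Set $A=0$ and keep $n_0$ antennas at each end. Lemma~\ref{mono}-ii), \eqref{limPhi},
\eqref{mp} and concavity give
\[
N\cI\ge\frac{n_0}2\log\Bigl(1+\frac{n_0}{n}\rho\Bigr)\ge\frac{n_0^2}{2n}\log(1+\rho).
\]
Item i) now follows from Theorem~\ref{main}.

The measures $\mu$ of the replicas all have the same first moment. They are thus tight,
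and $\log(1+x\lambda)$ is uniformly integrable. By Theorem~\ref{main}, applied to the
replicas of $\sqrt xH$, any limit point has the property required of $\boldsymbol\pi$.
The identity
\[
\int_a^b\frac{du}{\lambda+u}=\log\frac ba+\log(1+\lambda/b)-\log(1+\lambda/a),
\qquad0<a<b,
\]
shows that this property determines the Stieltjes transform on the negative axis, which
gives uniqueness. Along a sequence as in ii), the Stieltjes transforms of
$\mu-\boldsymbol\pi$ form a normal family on $\CC\setminus[0,\infty)$. By the same
identity and Theorem~\ref{main}, any limit has integral zero on every compact interval
of the negative axis. It therefore vanishes identically. \qed

\section{Proof of Theorem~\ref{sharp}}\label{lower}

\subsection{The order $1/n$}

For $L=0$ we have $I=I_1$. Put $c_s=1+(1-s)\alpha$, with $\alpha$ as in~\eqref{mp}. For
$d=1$, the two diagonal entries of $g(c_s,\cB_s)$ have a common value $\xi_s$. It is
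distributed as $\sum_ic_s/(c_s^2+s\rho\lambda_i)$, where the $\lambda_i$ are the
eigenvalues of $WW^*/n$ and $W$ is a standard complex Gaussian $n\times n$ matrix.
It\^o's formula gives
$\frac{d}{ds}\EE F(c_s,\cB_s)=\EE[\rho\xi_s^2/n-2\alpha\xi_s]$. We complete the square
and use~\eqref{mp} to obtain
\[
n(I-N\cI)=\rho\int_0^1\EE(\xi_s-n\alpha/\rho)^2\,ds\ge\rho\int_0^1\var\xi_s\,ds .
\]
Differentiating the Gaussian density with respect to its variance shows that
\[
\operatorname{Cov}(\xi_s,\|W\|_2^2)
=-\EE\sum_i\frac{c_ss\rho\lambda_i}{(c_s^2+s\rho\lambda_i)^2}.
\]
By the Marchenko--Pastur theorem, this quantity divided by $n$ has a nonzero limit for
each $s>0$. Since $\var\|W\|_2^2=n^2$, the Cauchy--Schwarz inequality gives
$\liminf_n\var\xi_s>0$. Fatou's lemma proves i).

\subsection{The order $\log\rho$}

The Amitsur--Levitzki theorem~\cite{al} states that any $n\times n$ matrices
$P_1,\ldots,P_{2n}$ satisfy
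$\sum_\tau\operatorname{sgn}(\tau)P_{\tau(1)}\cdots P_{\tau(2n)}=0$, where $\tau$ runs
over all permutations. Its link with the nilpotency of matrices with anticommuting
entries appears in Rosset's proof~\cite{ros}. We choose scatterers whose
time--frequency shifts almost anticommute. Implied constants below may depend on $n$
and $\rho$.

Let $b$ be a large even integer. For $1\le j\le b$, put
\[
\ell_j=b^j,\qquad\nu_j=\frac12\sum_{1\le i<j}b^{-i},\qquad
\Gamma_{\ell_j}=\frac\rho b\,\delta_{\nu_j},
\]
and let the other $\Gamma_\ell$ vanish. If $2b^b$ divides $d$, then
$H_d=(\rho/(bn))^{1/2}\sum_ju_j\otimes W_j$, where $u_j=u_{\ell_j,\nu_j}$. For $j<k$,
the number $\ell_k\nu_j$ is an integer, and $\ell_j\nu_k=\frac12+O(1/b)$ modulo $1$.
Hence
\[
u_ju_k=e^{2\imath\pi(\ell_j\nu_k-\ell_k\nu_j)}u_ku_j=(-1+O(1/b))\,u_ku_j .
\]
Expand $(\sum_ju_j\otimes W_j)^{2n}$ and group the terms by their multiset of indices.
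Distinct groups are orthogonal in mean square, by the circular symmetry of each $W_j$.
There are $O(b^{2n-1})$ groups with a repeated index, each of mean squared
Hilbert--Schmidt norm $O(d)$. There are at most $b^{2n}$ other groups, and for these
the Amitsur--Levitzki identity reduces the bound to $O(d/b^2)$. Therefore
$\EE\|H_d^{2n}\|_2^2=O(d/b)$.

Fix $\delta>0$, and let $p$ be the number of singular values of $H_d$ below $\delta$.
We have $\|H_dv\|\ge\delta\|v\|$ on a subspace of codimension $p$. Intersecting its
preimages under $1,H_d,\ldots,H_d^{2n-1}$, we get
$\|H_d^{2n}v\|\ge\delta^{2n}\|v\|$ on a subspace of codimension at most $2np$. Thus
$\|H_d^{2n}\|_2^2\ge\delta^{4n}(nd-2np)$, and
\[
\EE p\ge d/2-O(\delta^{-4n}d/b).
\]
Use $\log(1+\lambda)\le\delta^2$ for the $p$ smallest eigenvalues of $H_dH_d^*$, and
$\log(1+\lambda)\le\log(1+\rho)+(\lambda-\rho)/(1+\rho)$ for the others. As
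$\EE\|H_d\|_2^2=nd\rho$, this gives
\[
\frac{I_d}d\le n\delta^2+n\log(1+\rho)
-\frac{\EE p}{d}\Bigl(\log(1+\rho)-\frac\rho{1+\rho}\Bigr).
\]
The last bracket is nonnegative. Choose $\delta$ small, then $b$ large, and let
$d\to\infty$. We find $I\le(n-\frac12)\log(1+\rho)+1$, and ii) follows
from~\eqref{mp}. \qed

\appendix

\section{Proof of Lemma~\ref{variance}}\label{appendix}

Introduce the weighted quantities
\[
\hat h_j=w^{1/4}h_jw^{1/4},\qquad\hat\eta(y)=\sum_j\hat h_jy\hat h_j,\qquad
U_s=w^{-1/4}\chi_sG_s\chi_sw^{-1/4}.
\]
We regard $U=U_s$ as an $n\times n$ array of matrices $U_{pq}$ on $\cV$. Its partial
transpose $Z=Z_s$ is defined by $Z_{pq}=U_{qp}$. Let
$\mathcal C(y)=\tr_n(UyU^*)=\sum_{p,q}U_{pq}y(U_{pq})^*$, so that
$\mathcal C^*(y)=\tr_n(U^*yU)$.

By~\eqref{ward}, $G_s\chi_sG_s^*\le\eps_s^{-1}\Re G_s$. Together with~\eqref{envelope},
this gives
\[
\mathcal C(w^{1/2})\le\eps_s^{-1}w^{-1/4}\chi_sg_s\chi_sw^{-1/4}\le\eps_s^{-1}w^{1/2}.
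\]
The same holds for $\mathcal C^*$. Also,
$\hat\eta(w^{1/2})=w^{1/4}\eta(w)w^{1/4}\le\theta w^{1/2}$. By Lemma~\ref{schur},
\begin{equation}\label{norms}
\|\mathcal C\|_{2\to2}\le1/\eps_s,\qquad\|\hat\eta\|_{2\to2}\le\theta .
\end{equation}

Between removals, \eqref{ito} reads $dU=-\imath\sum_jU(\hat h_j\otimes d\cW_j)U$.
Expand the $\cW_j$ in an orthonormal basis of Hermitian matrices, and write
$dZ=\sum_\beta\Xi_\beta\,d\omega_\beta$ with independent real Brownian motions
$\omega_\beta$. A sum over $\beta$ of sesquilinear expressions in $\Xi_\beta$ does not
change if this basis is replaced by the matrix units. Such sums can thus be computed
with $\beta=(j,k,l)$ and $(\Xi_\beta)_{qp}=-\imath U_{pk}\hat h_jU_{lq}$. Observe that
\[
\sum_lU_{lq}(U_{lq'})^*=(ZZ^*)_{qq'},\qquad
\sum_k(U_{pk})^*U_{p'k}=(Z^*Z)_{pp'},\qquad
\tr_n\Xi_\beta=-\imath(Z\hat h_jZ)_{kl}.
\]
With the maps acting on each block, we obtain
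\begin{gather}
\sum_\beta\Xi_\beta\Xi_\beta^*=\mathcal C\hat\eta(ZZ^*),\qquad
\sum_\beta\Xi_\beta^*\Xi_\beta=\mathcal C^*\hat\eta(Z^*Z),\label{brackets}\\
\sum_\beta\|\tr_n\Xi_\beta\|_2^2=\tr\bigl(Z^*Z\,\hat\eta(ZZ^*)\bigr)
\le\theta\|Z\|_4^4 .\label{qv}
\end{gather}

The term of second order in $\Xi$ in $\|Z+\Xi\|_4^4$ is
\[
2\tr(ZZ^*\Xi\Xi^*)+\|Z\Xi^*+\Xi Z^*\|_2^2
\le2\tr(ZZ^*\Xi\Xi^*)+4\tr(Z^*Z\,\Xi^*\Xi).
\]
By~\eqref{norms} and~\eqref{brackets}, the drift of $\|Z_s\|_4^4$ is at most
$6\theta\eps_s^{-1}\|Z_s\|_4^4$. At a removal, $U$ is replaced by $\chi U\chi$, where
$\chi$ is the new projection. Since $\chi$ acts on $\cV$ only, $Z$ is replaced by
$\chi Z\chi$, and its norm does not increase. Hence the bounded process
$\eps_s^6\|Z_s\|_4^4$ is a supermartingale, and
\begin{equation}\label{growth}
\EE\|Z_s\|_4^4\le\eps_s^{-6}\|Z_0\|_4^4 .
\end{equation}

To bound $Z_0$, we use the fact that $\cA$ and $w$ do not couple different frequencies.
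The even part of $U_0$ is a direct sum of $n\times n$ matrices, and so is its odd part
after a permutation of the basis of $\cV$ on one side. Partial transposition transposes
each of these matrices, so it preserves the singular values of both parts. Each part
has Schatten norm at most that of $U_0$, whence $\|Z_0\|_4\le2\|U_0\|_4$. Moreover,
$\|U_0\|^2\le\|w^{-1}\|\le2/(\eps n)$, and by~\eqref{ward},
\[
\|U_0\|_2^2\le\|w^{-1/2}G_0\|_2\,\|w^{-1/2}G_0^*\|_2=\tr(w^{-1}m)\le2d .
\]
Thus $\|Z_0\|_4^4\le16\|U_0\|^2\|U_0\|_2^2\le64d/(\eps n)$.

The continuous martingale $w^{-1/4}x_sw^{-1/4}$ has differential
$\sum_\beta\Re(\tr_n\Xi_\beta)\,d\omega_\beta$. Using $w\le2n$, It\^o's isometry,
\eqref{qv} and~\eqref{growth}, we conclude that
\[
\EE\|x_s\|_2^2\le2n\,\frac{64d}{\eps n}\int_0^1\frac{\theta\,du}{(1-\theta u)^6}
=\frac{128d}{\eps}\,\frac{(1-\theta)^{-5}-1}{5}\le128\,d\,\theta\,\eps^{-6}.
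\]
This proves the lemma. \qed

\end{document}
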